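# Predictable Progress Needs Neither Gaussianity nor Isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Döring showed that gradient span algorithms have asymptotically deterministic cost curves on isotropic Gaussian random functions, and asked whether isotropy and Gaussianity are needed. For smooth costs we remove both assumptions. Our cost is an average of $M\asymp N$ independent sample losses on $\mathbb R^N$, where the sample loss is an arbitrary smooth random function with no data matrix or tensor behind it. We prove that the cost curves of all Lipschitz first order algorithms concentrate, and that they depend on the loss only through the joint law of its values at finitely many deterministic points. If the loss is valid in all dimensions and its law is invariant under permutations of the coordinates, the curves of gradient span algorithms converge, and an explicit recursion gives the limit. The input of this recursion is an isotropic random function valid in all dimensions. We classify these: each is a mixture of functions of the radius and of independent spherical spin glasses.

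## 1 Introduction

Train a large model twice from random starting points and the two cost curves will nearly coincide, although the parameter vectors stay far apart. Benning and Döring (2026) call this **predictable progress**. They prove it when the cost is an isotropic Gaussian random function on $\mathbb R^N$ with covariance $\kappa/N$, and they compute the limiting curve from the mean and the kernel $\kappa$.

Their argument is functional: it uses the law of the cost and no representation of it. But it rests on Gaussian conditioning and on the freedom to rotate coordinates, and the costs of machine learning generally allow neither. The authors ask whether Gaussianity can be dropped, and they doubt that isotropy can be weakened to invariance under permutations (their Section 5, items A3 and S1).

Our starting point is that their model is an empirical risk. Let $\ell^{(1)},\dots,\ell^{(M)}$ be independent copies of a random function $\ell$, and put
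$$
f_N=\frac1M\sum_{i=1}^M\ell^{(i)} .\tag{1}
$$
If $\ell$ is Gaussian with covariance $\kappa$ and $M=N$, then $f_N$ is Gaussian with covariance $\kappa/N$. We keep (1) and let $\ell$ be any smooth random function. Informally, the result is the following.

> **If the number of samples is proportional to the dimension, first order algorithms make predictable progress on every smooth empirical risk. The cost curve is determined by the law of one sample loss at finitely many deterministic points.**

The second sentence is not a law of large numbers. In this regime the algorithm overfits, and the loss of a training sample at an iterate has a different law from the loss of a fresh sample. We show that the former law is an explicit exponential tilt of the latter. There are four theorems.

1. With no symmetry assumption, cost curves concentrate jointly over the initialization, the minibatches and the data (Theorem 8). This covers momentum methods and Adam.
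2. Two losses whose finite-dimensional distributions agree asymptotically have the same cost curves (Theorem 9).
3. For a permutation invariant loss valid in all dimensions, the curves of all gradient span algorithms converge, and a recursion describes the limit (Theorem 11). This answers both questions of Benning and Döring for smooth costs.
4. Every isotropic random function valid in all dimensions is a mixture of nonlinear functions of independent spin glasses (Theorem 13). This describes the possible inputs of the recursion.

**Related work.** Predictable progress for least squares was proved by Paquette et al. (2020). Limiting dynamics on Gaussian spin glasses go back to Ben Arous and Guionnet (1995) and Ben Arous, Dembo and Guionnet (2006). For losses that depend on finitely many linear projections of a data vector with independent entries, the limit was derived heuristically by Agoritsas et al. (2018) and proved by Celentano, Cheng and Montanari (2021). Dandi et al. (2026) give a cavity proof. Universality with respect to the data matrix has been extended by Han (2024), Gorini et al. (2026) and Nguyen, Lu and Sen (2026).

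To our knowledge, all rigorous results of this kind need a Gaussian cost, or a cost whose randomness enters through products with a matrix or tensor. Ours need neither. The closest relative of Theorem 9 is the principle of Hu and Lu (2023) and Montanari and Saeed (2022) that Gaussianity of fixed projections implies universality of the minimal risk. That principle concerns minima and linear projections, whereas ours concerns trajectories and arbitrary losses.

Theorem 13 is a nonlinear counterpart of Kallenberg's (1995) representation of rotatable multilinear functionals. It does for laws what Benning and Schölpple (2025), following Schoenberg, do for covariance kernels.

Several tools are borrowed. Girsanov's formula is used for spin glass dynamics by Ben Arous and Guionnet (1995), and for their universality by Dembo, Lubetzky and Zeitouni (2021). Limiting the influence of one sample by noise is the idea behind Dwork et al. (2015), and Neu et al. (2021) add noise only for the sake of analysis. Replacing samples one at a time is Lindeberg's method (Chatterjee, 2006). Further credit is given where it is due.

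**Organisation of the article.** Section 2 contains the setting and the results. Section 3 discusses the scaling and shows that mean and covariance do not determine the curve. Section 4 gives a sketch followed by the proofs, and Section 5 lists limitations. Appendix A verifies our assumptions in examples.

## 2 Setting and main results

Throughout, the number of steps $n$ is fixed, $N\to\infty$ and $M/N\to\alpha\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm of a vector or a tuple of vectors, $|\cdot|_\infty$ for its largest absolute entry, $B_R$ for the closed ball of radius $R$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The directional derivative is $D_v$, and $Jf=(f,\nabla f)$ is the jet. Constants $c,C$ never depend on $N$.

### 2.1 The class of optimization algorithms

**Definition 1 (Gradient span algorithm).** The *information* $I_t$ lists the values $f(X_0),\dots,f(X_t)$ and all inner products among $X_0,\nabla f(X_0),\dots,\nabla f(X_t)$. A gradient span algorithm chooses
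$$
X_t=h_tX_0+\sum_{s<t}h_{t,s}\nabla f(X_s),\qquad t\ge1,
$$
where the prefactors $h_t,h_{t,s}$ are fixed continuous functions of $I_{t-1}$.

This is the class of Benning and Döring. Our first two theorems allow updates that leave the span, as well as minibatches.

**Definition 2 (Lipschitz algorithm).** Give each sample a weight vector $(b^{(i)}_0,\dots,b^{(i)}_n)\in[0,1]^{n+1}$, iid over $i$ and independent of the losses, and put
$$
F_t=\frac1M\sum_i b_t^{(i)}J\ell^{(i)} .\tag{2}
$$
Let $\xi$ be an independent *seed* with $O(N)$ iid $\mathcal N(0,1/N)$ coordinates. A Lipschitz algorithm produces the *run*
$$
X_t=A_t(\xi,G_0,\dots,G_{t-1}),\qquad G_t=F_t(X_t),\qquad 0\le t\le n,
$$
where $|A_t(0)|$ and the Lipschitz constants of the maps $A_t$ are bounded in $N$. An *observable* is a $1$-Lipschitz function $\Phi(\xi,G_0,\dots,G_n)$ with $|\Phi|\le1$. It may depend on $N$.

**Remark 3 (What is covered).** Gradient descent, momentum methods and proximal methods are Lipschitz algorithms. So is Adam if its step size and its regularizing constant are of order $N^{-1/2}$, the size of a typical coordinate. Weights equal to one give the full cost, and Bernoulli weights give minibatches. Samples whose weights vanish during training form a validation set.

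### 2.2 The class of random function distributions

A *loss* is a sequence of random functions $\ell=\ell_N:\mathbb R^N\to\mathbb R$. Its cost $f_N$ is given by (1).

**Assumption 4 (Regular loss).** The functions $\ell_N$ are $C^3$, and the following hold for every $R$.

- **(R1)** There is a $K$ such that $\|D_{v_1}\cdots D_{v_k}\ell_N(x)\|_p\le Kp^K$ for all $N$, all $p\ge1$, all $0\le k\le3$, all deterministic $x\in B_R$ and all deterministic unit vectors $v_j$.
- **(R2)** Every moment of $\sup_{x\in B_R}\|\nabla^2f_N(x)\|_{\rm op}$ is bounded in $N$.

Condition (R2) is the usual smoothness assumption of optimization. It concerns the average, and single losses may have Hessians of norm $N$. Likewise, (R1) allows $|\nabla\ell|$ to be of order $\sqrt N$.

**Example 5.** Let $k$ be fixed, and let $\rho\in C^3(\mathbb R^k)$ have bounded second and third derivatives. Let $g:\mathbb R^N\to\mathbb R^k$ be a random $C^3$ map whose components satisfy (R1) with $K\sqrt p$ on the right. Then $\ell=\rho\circ g$ is regular (Appendix A). This includes:

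- Gaussian random functions with smooth kernels, such as the squared exponential;
- networks $\rho(\langle a,w_1\rangle,\dots,\langle a,w_k\rangle)$ with any sub-Gaussian input vector $a$;
- squares of polynomials with iid centered sub-Gaussian coefficients, which give the random systems of equations of Kamali and Urbani (2023) and Montanari and Subag (2023);
- losses $\rho\big(\sum_j u_j(x_j)\big)$, where the $u_j$ are iid centered random $C^3$ functions with $u_j(0)=0$ and three uniformly bounded derivatives.

Two tight sequences of random vectors *merge* if the difference of their expectations tends to zero for every bounded continuous test function. Let $\mathbb R^\infty=\bigcup_N\mathbb R^N$ be the space of finitely supported sequences.

**Definition 6 (Equivalent, exchangeable, isotropic).** Losses $\ell,\ell'$ are *equivalent* if $(\ell_N(x_j))_{j\le k}$ and $(\ell'_N(x_j))_{j\le k}$ merge for every $k$ and all bounded deterministic sequences $x_j=x_j^{(N)}\in\mathbb R^N$.

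A loss is *valid in all dimensions* if the $\ell_N$ are the restrictions of one random function on $\mathbb R^\infty$. Such a loss is *exchangeable* if its law is invariant under permutations of finitely many coordinates. It is *isotropic* if its law is invariant under orthogonal maps of finitely many coordinates.

### 2.3 Main results: predictable progress for arbitrary losses

We begin with the consequence that is closest to the theorem of Benning and Döring.

**Corollary 7 (Predictable progress, isotropic case).** *Let $\ell$ be regular and isotropic. Run a gradient span algorithm on $f_N$ from an independent starting point of length $\lambda$. Then $I_n$ converges in probability to a deterministic vector.*

*Proof.* Rotating the function and the starting point together leaves $I_n$ unchanged. By isotropy we may therefore take $X_0$ uniform on the sphere, and Theorem 11 below applies. ∎

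Neither strict positive definiteness nor the use of the latest gradient is required. The next two theorems need no symmetry at all.

**Theorem 8 (Predictable progress, general case).** *For every regular loss and every Lipschitz algorithm there are $c,C,R>0$ such that all observables satisfy*
$$
\operatorname{Var}\Phi\le CN^{-c},\qquad\text{and}\qquad \mathbb P\big(|(\xi,X,G)|>R\big)\le CN^{-c}.
$$

In particular, all costs and inner products along the run are within $o_{\mathbb P}(1)$ of bounded deterministic sequences. Two runs have asymptotically the same curve even if they use independent data sets.

**Theorem 9 (Invariance principle).** *Let $\ell$ and $\ell'$ be regular and equivalent. For every Lipschitz algorithm and every observable, the values $\Phi$ and $\Phi'$ obtained from the two losses satisfy $\Phi-\Phi'\to0$ in probability.*

To obtain a limit, the different dimensions have to be related. Exchangeability is enough, because an exchangeable loss looks isotropic at points without large coordinates.

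**Proposition 10 (Isotropic limit).** *For every regular exchangeable loss $\ell$ there is an isotropic random function $\ell^\circ$ on $\mathbb R^\infty$, of class $C^1$ on each $\mathbb R^N$, with the following property. If $z=(z_1,\dots,z_k)$ is a sequence of tuples with $|z|_\infty\to0$ whose Gram matrices converge to that of $z^\circ$, then $(\ell(z_j))_j$ converges in law to $(\ell^\circ(z_j^\circ))_j$. Moreover, for all $x,x'$ the limit*
$$
\gamma(x,x')=\lim_{N\to\infty}\frac1N\sum_{j\le N}\partial_j\ell^\circ(x)\,\partial_j\ell^\circ(x')
$$
*exists almost surely. If $\ell$ is isotropic, then $\ell^\circ$ has the law of $\ell$.*

For Gaussian losses $\gamma$ is deterministic. In general it is random.

**Theorem 11 (Convergence and evolution formula).** *Let $\ell$ be regular and exchangeable. Let $X_0$ be independent of the data, and either $\mathcal N(0,\lambda^2\mathbb I/N)$ or uniform on the sphere of radius $\lambda$. For every gradient span algorithm, $I_n$ converges in probability to a deterministic vector $\mathscr I_n$.*

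*The limit is computed as follows. Evaluate the prefactors of step $t$ at $\mathscr I_{t-1}$ and fix $\sigma\in(0,1]$. There are vectors $\mathfrak x_0,\mathfrak g_0,\mathfrak y_0,\dots,\mathfrak g_n,\mathfrak y_n\in\mathbb R^\infty$ with $|\mathfrak x_0|=\lambda$, unique up to an orthogonal map, that solve the following recursion. Put $V_t=\operatorname{span}(\mathfrak x_0,\mathfrak g_s,\mathfrak y_s:s<t)$, put $\mathfrak x_t=h_t\mathfrak x_0+\sum_{s<t}h_{t,s}(\mathfrak g_s+\sigma\mathfrak y_s)$ for $t\ge1$, and let*
$$
\mathfrak W_t=\exp\sum_{s<t}\Big(\frac{D_{\mathfrak y_s}\ell^\circ(\mathfrak x_s)}{\sigma}-\frac{\gamma(\mathfrak x_s,\mathfrak x_s)}{2\alpha\sigma^2}\Big).
$$
*Define numbers $\mathfrak f_t,c_{ts}$ and a vector $\mathfrak m_t\in V_t$ by*
$$
\mathfrak f_t=\mathbb E[\mathfrak W_t\ell^\circ(\mathfrak x_t)],\qquad
c_{ts}=\tfrac1\alpha\mathbb E[\mathfrak W_t\gamma(\mathfrak x_t,\mathfrak x_s)],\qquad
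\langle\mathfrak m_t,v\rangle=\mathbb E[\mathfrak W_tD_v\ell^\circ(\mathfrak x_t)]\quad(v\in V_t).
$$
*Then*
$$
\begin{aligned}
\langle\mathfrak g_t-\mathfrak m_t,\mathfrak x_0\rangle&=0,\\
\langle\mathfrak g_t-\mathfrak m_t,\mathfrak g_s\rangle&=c_{ts}&&(s\le t),\\
\langle\mathfrak g_t-\mathfrak m_t,\mathfrak y_s\rangle&=-c_{ts}/\sigma&&(s<t),
\end{aligned}\tag{3}
$$
*and $\mathfrak y_t$ is orthogonal to $V_t$ and $\mathfrak g_t$, with $|\mathfrak y_t|^2=1/\alpha$.*

*Let $\mathscr I_n^\sigma$ list the $\mathfrak f_t$ and the inner products among $\mathfrak x_0,\mathfrak g_0,\dots,\mathfrak g_n$. Then $|\mathscr I_n^\sigma-\mathscr I_n|\le C\sigma$, with $C$ independent of $\sigma$.*

**Remark 12 (Reading the formula).** The vector $\mathscr I^\sigma_n$ is the exact limit when noise of size $\sigma$ is added to the gradients. The weight $\mathfrak W_t$ has mean one, and it turns the law of a fresh sample into that of a training sample. For minibatch weights with a fixed law, the same proof gives (3) with $b_s\ell^\circ$ in place of $\ell^\circ$ at time $s$.

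The last theorem says what $\ell^\circ$ can be. A *pure spin glass* is a centered Gaussian function on the unit sphere of $\mathbb R^\infty$ with covariance $\langle x,y\rangle^p$ for an integer $p\ge1$.

**Theorem 13 (All isotropic random functions).** *Let $\ell$ be an isotropic random function on $\mathbb R^\infty$ that is continuous on each $\mathbb R^N$. Condition on the $\sigma$-field of orthogonally invariant events. Almost surely, the conditional finite-dimensional distributions of $\ell$ on $\mathbb R^\infty\setminus\{0\}$ are those of*
$$
x\mapsto\rho\Big(|x|,\,H_1\big(\tfrac x{|x|}\big),\,H_2\big(\tfrac x{|x|}\big),\dots\Big)
$$
*for a measurable function $\rho$ and independent pure spin glasses $H_j$. Here $\rho$ and the degrees may depend on the conditioning.*

Conversely, every mixture of such laws is isotropic.

## 3 A discussion of the dimensional scaling

For Gaussian $\ell$, averaging $N$ copies is the same as dividing the centered part of one copy by $\sqrt N$. Without Gaussianity the second scaling need not be predictable. Consider
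$$
\ell(x)=\sqrt2\cos(\langle a,x\rangle+u),\tag{4}
$$
where $a$ has iid standard normal entries and $u$ is independent and uniform on $[0,2\pi]$. The squared gradient norm of $\ell/\sqrt N$ at $x$ tends to the random number $2\sin^2(\langle a,x\rangle+u)$. This is why we generalize the model through (1).

**The covariance does not determine the curve.** The loss (4) is regular, stationary and isotropic, with covariance $e^{-|x-y|^2/2}$. Take $\alpha=1$ and one gradient step of size $\eta$. Then $\mathfrak m_0=0$ and $c_{00}=1$, so $\mathfrak g_0$ and $\mathfrak y_0$ are orthonormal and orthogonal to $\mathfrak x_0$. The phase $\vartheta=\langle a,\mathfrak x_0\rangle+u$ is uniform modulo $2\pi$, and $\mathfrak W_1$ shifts $\langle a,\mathfrak y_0\rangle$ by $-\sqrt2\sin\vartheta/\sigma$. Letting $\sigma\to0$ gives
$$
f_N(X_1)\to\sqrt2\,e^{-\eta^2/2}\,\mathbb E\cos(\vartheta+\sqrt2\eta\sin\vartheta)=-\sqrt2\,\mathsf J_1(\sqrt2\eta)\,e^{-\eta^2/2},
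$$
where $\mathsf J_1$ is the Bessel function. For the Gaussian loss with the same covariance, the recursion gives $-\eta e^{-\eta^2/2}$. At $\eta=1$ the two limits are about $-0.467$ and $-0.607$. They differ although $\sqrt Nf_N$ has the same Gaussian finite-dimensional limits in both cases.

**When the Gaussian model is right.** Let $g_1,g_2,\dots$ be iid centered real functions as in Example 5, and let $m=m_N\to\infty$ arbitrarily slowly. The loss $m^{-1/2}\sum_{j\le m}g_j$ is regular. By the central limit theorem it is equivalent to the Gaussian function with the same covariance, which is regular if it has a $C^3$ version. Theorem 9 then gives equal cost curves, whether or not the covariance is isotropic. Thus a normalized sum of $mN$ independent terms is optimized like a Gaussian random function. Example (4) shows that $N$ terms do not suffice.

**Too few samples.** Theorem 9 fails if $M/N\to0$. Let $a\sim\mathcal N(0,\frac MN\mathbb I)$ and $\ell(x)=\frac12(\langle a,x\rangle-\varepsilon)^2$ with an independent sign $\varepsilon$. This loss is equivalent to the constant $\frac12$. Yet one gradient step of size one from the origin drives its cost to zero, because the matrix $(\langle a_i,a_j\rangle/M)_{i,j}$ is asymptotically the identity in operator norm.

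## 4 Proofs of the main results

### 4.1 Sketch of the proofs

**Idea 1: Hide one sample in the noise.** Add Gaussian noise with coordinates of size $\sigma/\sqrt M$ to each $G_t$. By smoothness, this moves the run by $O(\sigma)$. One sample contributes a vector of length $O(1/\sqrt M)$, which is comparable to a single coordinate of the noise. Inserting the sample is therefore a change of measure with a density of order one.

**Idea 2: The density only sees independent points.** The density involves the new loss only along the run on the other samples, and that run is independent of it. So the influence of one sample on an expected observable is $1/M$ times a functional of its finite-dimensional distributions. Summing squared influences gives Theorem 8, and summing differences of influences gives Theorem 9.

**Idea 3: Close the equations by symmetry.** Each inner product with a gradient is an average over samples, so the same density computes its mean. For an exchangeable loss the result depends only on the Gram matrix of the run. This yields (3).

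### 4.2 Stability

Fix regular losses $\ell,\ell'$ and a Lipschitz algorithm. A *mixed sample* consists of $j$ copies of $\ell$ and $j'$ copies of $\ell'$ with their weights, all independent, where $j+j'\le M$. We define $F=(F_t)_t$ by (2), always dividing by $M$. All constants below are uniform in $j,j'$.

**Lemma 14.** *For every $R$, each moment of*
$$
L=1+\max_t\Big(\sup_{B_R}|F_t|+\operatorname{Lip}(F_t|_{B_R})\Big)
$$
*is bounded in $N$.*

*Proof.* Write $\|\cdot\|_*$ for the norm in the bracket. We have $\|Jf_N\|_*\le C(|Jf_N(0)|+\sup_{B_R}\|\nabla^2f_N\|_{\rm op})$. By (R1), $|\mathbb EJf_N(0)|\le C$. By the Marcinkiewicz–Zygmund inequality, each of the $N+1$ centered coordinates of $Jf_N(0)$ has $L^p$ norm $O(M^{-1/2})$. Together with (R2), this bounds all moments of $\|Jf_N\|_*$, and hence also $\|\mathbb EJ\ell\|_*$.

The function
$$
b\mapsto\mathbb E\Big\|\frac1M\sum_ib_i(J\ell^{(i)}-\mathbb EJ\ell)\Big\|_*^p
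$$
is convex on $[0,1]^M$, so it is maximal at a vertex. By the conditional Jensen inequality, its value at any vertex is at most its value at $(1,\dots,1)$. Condition on the weights and apply this to the two types of samples separately. ∎

By induction on $t$, Lemma 14 shows that $|(\xi,X,G)|$ is tight.

The algorithm *confined to $B_R$* is obtained by composing each $A_t$ with the projection onto $B_R$. For a confined algorithm and $e=(e_0,\dots,e_n)$, the *run with perturbation $e$* uses $G_t=F_t(X_t)+e_t$. Another induction on $t$ shows that
$$
(\xi,e)\mapsto(\xi,X,G)\ \text{ is Lipschitz with constant }CL^{n+1}.\tag{5}
$$
The *noisy run* has $e=\sigma Y$, where $\sigma\in(0,1]$ and $Y_0,\dots,Y_n$ are iid $\mathcal N(0,\mathbb I_{N+1}/M)$, independent of everything else. Let $\Phi^\sigma$ be the observable of the noisy run. By (5),
$$
\|\Phi^\sigma-\Phi\|_2\le C\sigma.\tag{6}
$$

### 4.3 One sample as a change of measure

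In this subsection the algorithm is confined. Let $(X,G)$ be the noisy run on a mixed sample $F$, and let $\varphi_t=b_tJ\ell$ be one further independent sample. For $\theta\in[0,1]^{n+1}$ put
$$
W^\theta=\exp\sum_{t=0}^n\Big(\frac{\theta_t}\sigma\langle Y_t,\varphi_t(X_t)\rangle-\frac{\theta_t^2}{2\sigma^2M}|\varphi_t(X_t)|^2\Big).
$$
Let $(\hat X,\hat G)$ be the noisy run on the fields $F_t+\theta_t\varphi_t/M$. It is also the run on $F$ with perturbation $\sigma\hat Y$, where
$$
\hat Y_t=Y_t+\frac{\theta_t}{\sigma M}\varphi_t(\hat X_t).\tag{7}
$$

Call a random variable $Z$ *light* if $\|Z\|_p\le Kp^K$ for all $p\ge1$, with $K\ge1$ independent of $N$ and $\sigma$. Sums and products of light variables are light, and so is $|Y_t|$. The new loss is independent of $(F,\xi,Y)$. Hence (R1) shows that $\langle V,J\ell(X_t)\rangle$ is light whenever $V$ is a function of $(F,\xi,Y)$ with $|V|\le1$. Summing over coordinates shows that $|J\ell(X_t)|^2/M$ is light.

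**Lemma 15 (Change of measure).**

1. *Given $(F,\varphi,\xi)$, the law of $\hat Y$ has density $W^\theta$ with respect to the law of $Y$.*
2. *Suppose $|Z|\le L^qZ'$, where $q$ is fixed and $Z'$ is light. For each $p$ there is a $C$ with $\mathbb E[W^\theta|Z|^p]\le C\sigma^{-C}$. For fixed $\sigma$, the variables $W^\theta Z$ are uniformly integrable over $N$, $\theta$ and the mixed samples.*

*Proof.* Given $(F,\varphi,\xi)$, the point $\hat X_t$ is the same function of $\hat Y_0,\dots,\hat Y_{t-1}$ as $X_t$ is of $Y_0,\dots,Y_{t-1}$. Given these, $\hat Y_t$ is Gaussian with covariance $\mathbb I/M$ and the mean displayed in (7). Multiplying the conditional densities proves the first claim.

A light variable satisfies $\mathbb E\exp(2c|Z'|^{1/K})\le2$ for some $c=c(K)>0$. For any probability density $W$, split according to whether $W\le\exp(c|Z'|^{1/K})$. This gives
$$
\mathbb E[W|Z'|^p]\le C+C\,\mathbb E\big[W|\log W|^{Kp}\big].\tag{8}
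$$

Let $\mathbb Q=W^\theta\mathbb P$, and let $W_t$ be the product of the factors of $W^\theta$ with index below $t$. We show by induction on $t$ that every $\mathbb Q$-moment of $\log W_t$ is at most $C\sigma^{-C}$. This is trivial for $t=0$. Put
$$
v_t=\frac{\theta_t^2|\varphi_t(X_t)|^2}{\sigma^2M}.
$$
This variable is determined by $(F,\varphi,\xi,Y_0,\dots,Y_{t-1})$, on which $\mathbb Q$ has density $W_t$, and $\sigma^2v_t$ is light. By (8) and the induction hypothesis, its $\mathbb Q$-moments are at most $C\sigma^{-C}$. Given the same variables, $\log(W_{t+1}/W_t)$ has law $\mathcal N(v_t/2,v_t)$ under $\mathbb Q$. This completes the induction.

The law of $F$, and thus of $L$, is the same under $\mathbb Q$ and $\mathbb P$. So (8) and the Cauchy–Schwarz inequality give the moment bound for $Z$. Uniform integrability follows because, for $T>1$,
$$
\mathbb E\big[W^\theta|Z|\,;\,W^\theta|Z|>T\big]\le\frac{\mathbb E_{\mathbb Q}\big[|Z|(|\log W^\theta|+|Z|)\big]}{\log T}.\qquad∎
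$$

Let $\Psi(\xi,e)$ be the observable of the run on $F$ with perturbation $e$. By (5) it is differentiable in $e$ almost everywhere. Put $\Lambda_t=\nabla_{e_t}\Psi(\xi,\sigma Y)$. This vector does not depend on $\varphi$, and $|\Lambda_t|\le CL^{n+1}$. Lemma 15(2) therefore applies to $Z=\langle\Lambda_t,\varphi_t(X_t)\rangle$.

Let $u(F)$ be the expectation of $\Phi^\sigma$ over $(\xi,Y)$ for given fields $F$. Write $\theta(t,s)=(1,\dots,1,s,0,\dots,0)$, with $s$ in position $t$.

**Lemma 16 (Influence of one sample).**
$$
u\Big(F+\frac\varphi M\Big)-u(F)=\frac1M\sum_{t=0}^n\int_0^1\mathbb E\big[W^{\theta(t,s)}\langle\Lambda_t,\varphi_t(X_t)\rangle\,\big|\,F,\varphi\big]\,ds .
$$

*Proof.* For $\theta=\theta(t,s)$ the observable equals $\Psi(\xi,\sigma\hat Y)$. Neither $\hat X_t$ nor any $\hat Y_r$ with $r\ne t$ depends on $s$, while $\sigma\hat Y_t=\sigma Y_t+s\varphi_t(\hat X_t)/M$. The observable is thus Lipschitz in $s$.

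For each $s$, the vector $\hat Y$ has a density given $(F,\varphi,\xi)$. By Fubini's theorem, $\Psi(\xi,\cdot)$ is almost surely differentiable at $\sigma\hat Y$ for almost every $s$. The derivative of the observable in $s$ is then $\langle\nabla_{e_t}\Psi(\xi,\sigma\hat Y),\varphi_t(\hat X_t)\rangle/M$. Integrate over $s$, take expectations and apply Lemma 15(1). The sum over $t$ telescopes because $\theta(t,1)=\theta(t+1,0)$. ∎

### 4.4 Proof of Theorem 8

First let the algorithm be confined. Given the data, (5) and the Gaussian Poincaré inequality bound the variance of $\Phi^\sigma$ by $CL^{2n+2}/N$.

Let $F^{\setminus i}$ omit sample $i$. The weight $W^\theta$ has conditional mean one given $(F,\varphi)$. So Lemma 16, Jensen's inequality and Lemma 15(2) give
$$
\mathbb E\big(u(F)-u(F^{\setminus i})\big)^2\le C\sigma^{-C}M^{-2}.
$$
By the Efron–Stein inequality, $\operatorname{Var}u(F)\le C\sigma^{-C}/M$. With (6) we obtain
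$$
\operatorname{Var}\Phi\le C\sigma^2+C\sigma^{-C}/N .
$$
Choosing $\sigma$ to be a small negative power of $N$ gives the variance bound.

For a general algorithm, use tightness to choose $R$ with $\mathbb P(|(\xi,X,G)|\le R-1)\ge\frac12$ for all $N$. Confine the algorithm to $B_R$, and compute $T=\min(|(\xi,X,G)|,R)$ on the confined run. This is a bounded multiple of an observable, and $\mathbb P(T\le R-1)\ge\frac12$. Hence
$$
\mathbb P(T=R)\le2\operatorname{Var}T\le CN^{-c}.
$$
On $\{T<R\}$ the projection is never active and the two runs agree. Both claims follow. ∎

### 4.5 Proof of Theorem 9

The weights $W^\theta$ contain gradient norms, which involve $N$ derivatives. We first recover these from finitely many values by random probing, as in Hutchinson (1989). For a tuple $z=(z_1,\dots,z_k)$ in $\mathbb R^N$ put
$$
S_\ell(z)=\Big(\ell_N(z_i),\ D_{z_j}\ell_N(z_i),\ \tfrac1N\langle\nabla\ell_N(z_i),\nabla\ell_N(z_j)\rangle\Big)_{i,j\le k}.
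$$
Condition (R1) implies, on each ball and for all $p$ and unit vectors $v$,
$$
\|\ell(x)\|_p+\|D_v\ell(x)\|_p\le C,\qquad\|D_v\ell(x)-D_v\ell(x')\|_p\le C|x-x'|.\tag{9}
$$

**Lemma 17 (Jets from values).** *Let $\ell,\ell'$ be $C^1$ losses satisfying (9), and let $z,z'$ be bounded deterministic sequences of $k$-tuples. Let $\eta_1,\eta_2,\dots$ be iid $\mathcal N(0,\mathbb I_N/N)$ and independent of the losses. Suppose that for all $m$ and $\delta>0$ the joint values of $\ell$ at the points*
$$
z_i,\qquad z_i+\delta z_j,\qquad z_i+\delta\eta_r\qquad(i,j\le k,\ r\le m)
$$
*merge with the values of $\ell'$ at the corresponding points for $z'$. Then $S_\ell(z)$ and $S_{\ell'}(z')$ merge.*

*Proof.* Given $\ell$, the products $D_{\eta_r}\ell(z_i)D_{\eta_r}\ell(z_j)$ are iid in $r$. Their mean is $\langle\nabla\ell(z_i),\nabla\ell(z_j)\rangle/N$. Their variance is at most $2|\nabla\ell(z_i)|^2|\nabla\ell(z_j)|^2/N^2$, which has bounded expectation by (9). So their average over $r\le m$ approximates the last entry of $S_\ell(z)$ with $L^2$ error $O(m^{-1/2})$.

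With probability tending to one, $|\eta_r|\le2$ for all $r\le m$. On this event, (9) lets us replace each directional derivative by a difference quotient with step $\delta$, at an $L^p$ cost of $O(\delta)$. The result is a fixed polynomial in the listed values. The same polynomial approximates $S_{\ell'}(z')$. Let $N\to\infty$, and then $\delta\to0$ and $m\to\infty$. ∎

*Proof of Theorem 9.* By Theorem 8 it suffices to compare expectations. By tightness we may confine the algorithm, and by (6) we may pass to noisy runs with a fixed $\sigma$.

Replace the copies of $\ell$ by copies of $\ell'$ one at a time, keeping the weights. In each replacement, apply Lemma 16 twice, with $F$ the mixed sample of the other $M-1$ losses. There are $M$ replacements and each carries a factor $1/M$. It is therefore enough to show that
$$
\mathbb E\big[W^{\theta(t,s)}\langle\Lambda_t,b_tJ\ell(X_t)\rangle\big]-\mathbb E\big[W'^{\,\theta(t,s)}\langle\Lambda_t,b_tJ\ell'(X_t)\rangle\big]\to0\tag{10}
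$$
for each $t$, along arbitrary sequences of mixed samples and of $s\in[0,1]$. Here $W'$ is built from $\ell'$.

Let $z$ list the points $X_0,\dots,X_n$ and the $\mathbb R^N$-components of $Y_0,\dots,Y_n,\Lambda_t$. Let $\zeta$ list the remaining scalar components of these vectors, together with $b$, $s$ and $N/M$. The pair $(z,\zeta)$ has tight norm and is independent of the new losses $\ell,\ell'$.

Equivalence and Lemma 17 show that $S_\ell$ and $S_{\ell'}$ merge along every bounded deterministic sequence of tuples, and hence uniformly on bounded sets. Conditioning on $(z,\zeta)$ shows that $(S_\ell(z),\zeta)$ and $(S_{\ell'}(z),\zeta)$ merge. The two integrands in (10) are the same continuous function of these vectors, and they are uniformly integrable by Lemma 15(2). This proves (10). ∎

### 4.6 Proof of Proposition 10

The argument is in the spirit of the work of Nemirovskii and Semenov (1973) on smooth symmetric functions on Hilbert space.

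View a tuple $z$ in $\mathbb R^\infty$ as a matrix with $k$ columns and rows $z^1,z^2,\dots\in\mathbb R^k$, almost all zero. Fix a bounded smooth function $h$ with bounded derivatives and put
$$
\psi(z)=\mathbb E\,h(\ell(z_1),\dots,\ell(z_k)).
$$
By (R1) and Hölder's inequality, the gradient and Hessian of $\psi$ are bounded on bounded sets, and the Hessian is Lipschitz there. The constants do not depend on the number of rows. Moreover, $\psi$ is invariant under permutations of the rows.

All zero rows $i$ of $z$ thus share the same partial gradient $\partial_i\psi(z)\in\mathbb R^k$ and the same diagonal Hessian block $Q(z)\in\mathbb R^{k\times k}$. There are infinitely many zero rows and the gradient is bounded, so this common partial gradient vanishes.

For an arbitrary row $i$, expand around the matrix obtained by setting that row to zero. Since $Q$ is Lipschitz, we get
$$
\partial_i\psi(z)=Q(z)z^i+O(|z^i|^2).
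$$
Along any bounded path, therefore,
$$
\tfrac d{ds}\psi(z)=\tfrac12\operatorname{tr}\big(Q(z)\tfrac d{ds}(z^Tz)\big)+O(|z|_\infty|\dot z|).
$$
Given $z$ and $z'$, permute the rows of $z'$ so that the two supports are disjoint. The path $z\cos s+z'\sin s$ then has Gram matrix $z^Tz\cos^2s+z'^Tz'\sin^2s$. Integrating over $[0,\pi/2]$ gives, on bounded sets,
$$
|\psi(z)-\psi(z')|\le C\big(|z^Tz-z'^Tz'|+|z|_\infty+|z'|_\infty\big).\tag{11}
$$

Let $T_m$ be the linear isometry of $\mathbb R^\infty$ that replaces each coordinate $x_j$ by $m$ coordinates equal to $x_j/\sqrt m$. By (9) and Kolmogorov's tightness criterion, the functions $\ell\circ T_m$ are tight in $C^1(\mathbb R^d)$ for every $d$. By (11), their finite-dimensional distributions converge to limits that depend only on Gram matrices. This defines an isotropic $\ell^\circ$, which satisfies (9) by Fatou's lemma.

Taking $z'=T_mz^\circ$ in (11) gives the claimed convergence. If $\ell$ is isotropic, then $\ell\circ T_m$ has the law of $\ell$.

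Finally, for $x,x'\in\mathbb R^d$ the integrable variables $\partial_j\ell^\circ(x)\partial_j\ell^\circ(x')$, $j>d$, are exchangeable. By de Finetti's theorem their averages converge almost surely. ∎

For $z$ and $z^\circ$ as in the proposition, Lemma 17 applies with $\ell'=\ell^\circ$ and $z'=z^\circ$. Indeed, the probes $\eta_r$ have vanishing entries, are asymptotically orthonormal, and are asymptotically orthogonal to both tuples. Hence
$$
S_\ell(z)\ \Rightarrow\ \big(\ell^\circ(z_i^\circ),\,D_{z_j^\circ}\ell^\circ(z_i^\circ),\,\gamma(z_i^\circ,z_j^\circ)\big)_{i,j}.\tag{12}
$$
By conditioning, (12) also holds for random tuples that are independent of $\ell$ and satisfy the hypotheses in probability.

### 4.7 Proof of Theorem 11

In Steps 1–5 the prefactors are constants and $X_0=\lambda\xi$. In Steps 1–4 we fix $\sigma$ and study the noisy run
$$
X_t=h_tX_0+\sum_{s<t}h_{t,s}(g_s+\sigma y_s),\qquad g_s=\nabla f_N(X_s),
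$$
where $y_s$ is the $\mathbb R^N$-component of $Y_s$.

**Step 1: Subsequential limits.** If we regard a multiple of $Y$ as part of the seed, this is the noiseless run of a Lipschitz algorithm. So Theorem 8 applies. Every subsequence has a further subsequence along which the values $f_N(X_t)$ and the Gram matrix of $(X_0,g_0,y_0,\dots,g_n,y_n)$ converge in probability to constants.

Work along such a subsequence, and realize the limiting Gram matrix by vectors $\mathfrak x_0,\mathfrak g_s,\mathfrak y_s$. The vector $y_t$ is independent of all vectors before it in the list. This gives the stated length and orthogonality of $\mathfrak y_t$.

As in Section 4.4, there is an $R$ such that confinement to $B_R$ changes the run only with vanishing probability, and $\mathbb P(|g_t|\le R)\to1$. Tightness is uniform in $\sigma\in[0,1]$, so one $R$ works for all $\sigma$. From now on the algorithm is confined.

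**Step 2: No large coordinates.** The coordinates of $g_t$ are exchangeable. Fix $\varepsilon<\frac12$ and an integer $q>8R^2/\varepsilon^2$. Split the coordinates into $q$ blocks of size at most $2N/q$.

If $|g_t|\le R$, at most $R^2/\varepsilon^2$ coordinates exceed $\varepsilon$ in absolute value. A given block therefore contains such a coordinate with probability at most $\frac14+o(1)$. The largest absolute entry in the block, truncated at one, is an observable. By Theorem 8 it exceeds $2\varepsilon$ with vanishing probability. A union bound over the $q$ blocks gives $|g_t|_\infty\to0$ in probability. The same holds for $X_0$ and $y_t$, and hence for $X_t$.

**Step 3: Removing one sample.** Write $\ell=\ell^{(1)}$. Let $\check X_t,\check g_t$ be the points and gradients of the noisy run without this sample. It is the run on the full data with perturbation $\sigma Y_t-J\ell(\check X_t)/M$. By independence, $|J\ell(\check X_t)|/M=O_{\mathbb P}(M^{-1/2})$. By (5), the two runs are within $o_{\mathbb P}(1)$ of each other. Consequently (12) applies to the tuple $(\check X_s,\check g_s,y_s)_{s\le n}$, with limit $(\mathfrak x_s,\mathfrak g_s,\mathfrak y_s)_{s\le n}$.

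The full run is symmetric in the samples. So $\mathbb Ef_N(X_t)=\mathbb E\ell(X_t)$, and $\mathbb E\langle g_t,v\rangle=\mathbb E\langle\nabla\ell(X_t),v\rangle$ for $v\in\{X_0,g_s,y_s\}$.

Apply Lemma 15(1) with $\theta=\theta(t,0)$, and write $W_t$ for the weight. For this $\theta$, the points $\hat X_0,\dots,\hat X_t$ are those of the full run. Using (7) to express the noise through $\hat Y$, we obtain
$$
\begin{aligned}
\mathbb Ef_N(X_t)&=\mathbb E\big[W_t\,\ell(\check X_t)\big],\\
\mathbb E\langle g_t,X_0\rangle&=\mathbb E\big[W_t\langle\nabla\ell(\check X_t),X_0\rangle\big],\\
\mathbb E\langle g_t,g_s\rangle&=\mathbb E\Big[W_t\Big\langle\nabla\ell(\check X_t),\ \check g_s+\frac{\nabla\ell(\check X_s)}M\Big\rangle\Big]&&(s\le t),\\
\mathbb E\langle g_t,y_s\rangle&=\mathbb E\Big[W_t\Big\langle\nabla\ell(\check X_t),\ y_s-\frac{\nabla\ell(\check X_s)}{\sigma M}\Big\rangle\Big]&&(s<t).
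\end{aligned}
$$

**Step 4: The recursion.** The left sides converge by Step 1 and Lemma 14. On the right, the scalar components of $Y_s$ and $J\ell$ contribute $o_{\mathbb P}(1)$ to $\log W_t$. By (12), $W_t\Rightarrow\mathfrak W_t$ jointly with the other factors, and Lemma 15(2) gives uniform integrability.

Hence all expectations in the theorem are finite, $\mathbb E\mathfrak W_t=1$, and $f_N(X_t)\to\mathfrak f_t$. We also obtain (3), except that the equation for $s=t$ reads
$$
|\mathfrak g_t|^2=\mathbb E[\mathfrak W_tD_{\mathfrak g_t}\ell^\circ(\mathfrak x_t)]+c_{tt}.
$$
Let $w$ be the component of $\mathfrak g_t$ orthogonal to $V_t$. Composing $\ell^\circ$ with the reflection along $w$ preserves its law, leaves $\mathfrak W_t$ unchanged, and changes the sign of $D_w\ell^\circ(\mathfrak x_t)$. So $w$ contributes nothing, and the expectation equals $\langle\mathfrak m_t,\mathfrak g_t\rangle$. This proves (3).

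By isotropy, the earlier Gram matrix determines $\mathfrak f_t$, the $c_{ts}$ and the inner products of $\mathfrak m_t$ with the earlier vectors. The equations in (3) other than $s=t$ then determine the projection of $\mathfrak g_t$ onto $V_t$. Since $\mathfrak m_t\in V_t$, the remaining equation determines $|\mathfrak g_t|$. The solution is therefore unique up to an orthogonal map. All subsequential limits agree, so the information $I_n^\sigma$ of the noisy run converges in probability to $\mathscr I_n^\sigma$.

**Step 5: Removing the noise.** For the confined runs, (5) and Lemma 14 give $\mathbb E|I_n^\sigma-I_n|\le C\sigma$. Hence $|\mathscr I_n^\sigma-\mathscr I_n^{\sigma'}|\le C(\sigma+\sigma')$. So $\mathscr I_n^\sigma$ has a limit $\mathscr I_n$ as $\sigma\to0$, with $|\mathscr I_n^\sigma-\mathscr I_n|\le C\sigma$, and $I_n\to\mathscr I_n$ in probability.

**Step 6: Adaptive prefactors and the starting point.** Define constant prefactors recursively, by evaluating those of step $t$ at the limit $\mathscr I_{t-1}$ produced by the earlier constants. Compare the adaptive run with the run that uses these constants and starts from $\lambda\xi$.

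A uniform starting point can be written as $\lambda\xi/|\xi|$, so in both cases the starting points differ by $o_{\mathbb P}(1)$. Suppose the points of the two runs differ by $o_{\mathbb P}(1)$ up to time $t-1$. By Lemma 14, so do their jets. Then $I_{t-1}\to\mathscr I_{t-1}$, the prefactors converge by continuity, and the points at time $t$ differ by $o_{\mathbb P}(1)$. Induction finishes the proof. ∎

### 4.8 Proof of Theorem 13

We approximate $\ell$ by functions of Gaussian projections and split these into asymptotically Gaussian polynomials. Decompositions of this type are due to Kane (2017), De and Servedio (2014), and Herry, Malicet and Poly (2024).

We use three facts about Wiener chaos (Nourdin and Peccati, 2012, Section 2.8 and Theorems 5.2.7 and 6.2.3).

- **(W1)** On Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, with dimension-free constants.
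- **(W2)** A sequence in the $p$-th chaos with converging variance is asymptotically normal if the contractions $\tau\otimes_q\tau$, $0<q<p$, of its symmetric kernel tend to zero.
- **(W3)** A sequence of vectors with coordinates in fixed chaoses and converging covariance is asymptotically normal if each coordinate is.

**Step 1: Gaussian projections.** The functions on $\mathbb R^\infty$ that are continuous on each $\mathbb R^d$ form a Polish space under locally uniform convergence on each $\mathbb R^d$. Given the $O(d)$-invariant events, the conditional law of $\ell$ at the outcome $\omega$ is that of $\omega\circ U_d$, with $U_d$ Haar distributed on $O(d)$. By reverse martingale convergence, for almost every $\omega$ these laws converge weakly to the conditional law $\mathbb P_\omega$ in the theorem. Fix such an $\omega$.

Let $Z$ be a $d\times\infty$ matrix of iid standard normal entries. Its restriction to $\mathbb R^k$ has a polar decomposition $Z/\sqrt d=UT$. Here $U$ is a uniform isometry $\mathbb R^k\to\mathbb R^d$, and $T\to\mathbb I_k$ in probability as $d\to\infty$. Hence the finite-dimensional distributions of $x\mapsto\omega(Zx/\sqrt d)$ converge to those of $\mathbb P_\omega$. For $r>0$ put
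$$
h_d^r(z)=\arctan\omega(rz/\sqrt d),\qquad z\in\mathbb R^d .
$$

**Step 2: Finite degree.** Fix a free ultrafilter on $\mathbb N$. Let $\mathcal H$ be the ultraproduct of the Gaussian spaces $L^2(\mathbb R^d)$, that is, the Hilbert space of bounded sequences $(u_d)$ with the ultralimit inner product. Let $\mathcal H_p$ be the closed subspace of sequences in the $p$-th chaos.

Let $w_{d,p}$ be the squared norm of the $p$-th chaos component of $h^r_d$. For unit vectors with $\langle x,y\rangle=q$ we have
$$
\sum_pw_{d,p}q^p=\mathbb E\,h_d^r(Zx)h_d^r(Zy)\to c(q).
$$
The limit $c$ is continuous because $\mathbb P_\omega$ lives on continuous functions. For $0<q<1$ this gives
$$
\limsup_d\sum_{p\ge P}w_{d,p}\le\frac{c(1)-c(q)}{1-q^P}.
$$
Letting $P\to\infty$ and then $q\to1$ shows that $h^r$ lies in the closure of $\bigoplus_p\mathcal H_p$. Step 1 also shows that $r\mapsto h^r\in\mathcal H$ is continuous.

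**Step 3: Primitive elements.** By (W1), multiplication is well defined and continuous on elements of bounded degree. Call $e\in\mathcal H_p$, $p\ge1$, *primitive* if it is orthogonal to all products $uv$ with $u\in\mathcal H_q$, $v\in\mathcal H_{p-q}$ and $0<q<p$.

The primitive elements and the projections of these products onto $\mathcal H_p$ span a dense subspace of $\mathcal H_p$. Each such projection differs from $uv$ by an element of lower degree. By induction on $p$, every element of degree at most $p$ is a limit of polynomials in primitive elements, with these polynomials again of degree at most $p$ in $\mathcal H$.

By continuity in $r$, countably many primitive elements suffice to approximate all $h^r$. After Gram–Schmidt within each degree, we may take them orthonormal. Call them $e_j=(e_{j,d})_d\in\mathcal H_{p_j}$.

**Step 4: Primitive elements are Gaussian.** Let $\tau_d$ be the kernel of a primitive element $e$ of degree $p$. If $u_d$ and $v_d$ have symmetric kernels $a_d$ and $b_d$ of orders $q$ and $p-q$, then
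$$
\mathbb E[e_du_dv_d]=p!\,\langle\tau_d,a_d\otimes b_d\rangle .
$$
So $\tau_d$, viewed as a $d^q\times d^{p-q}$ matrix, has vanishing operator norm along the ultrafilter. The norm of the corresponding contraction is at most this operator norm times $|\tau_d|$, so it vanishes too.

For a unit vector $x$, the variable $e_{j,d}(Zx)$ lies in the $p_j$-th chaos of $Z$ and has the law of $e_{j,d}$. Along the ultrafilter,
$$
\mathbb E\,e_{j,d}(Zx)\,e_{k,d}(Zy)\to\delta_{jk}\langle x,y\rangle^{p_j}.
$$
Any countable family of ultralimits is attained along one subsequence, so (W2) and (W3) apply. They show that the processes $x\mapsto e_{j,d}(Zx)$ converge jointly, in finite-dimensional distributions, to independent pure spin glasses $H_j$. By (W1), all moments converge as well.

**Step 5: Conclusion.** Choose polynomials with $P_m^r(e_1,e_2,\dots)\to h^r$ in $\mathcal H$. By convergence of moments, $(P_m^r)_m$ is Cauchy in $L^2$ of the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Call its limit $\tilde\rho(r,\cdot)$. It is $L^2$-continuous in $r$, so it has a jointly measurable version.

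The $L^2$ distance between $h_d^r(Zx)$ and $P_m^r(e_{1,d}(Zx),e_{2,d}(Zx),\dots)$ does not depend on the unit vector $x$. Let $d\to\infty$ along the ultrafilter and then $m\to\infty$. It follows that, under $\mathbb P_\omega$, the process $\arctan\ell(rx)$ has the finite-dimensional distributions of $\tilde\rho(r,H_1(x),H_2(x),\dots)$. Take $\rho=\tan\tilde\rho$. ∎

## 5 Discussion and Outlook

The structural assumption that remains is the following.

**S1. Independent samples in proportion to the dimension.** Independence takes over the role of Gaussian conditioning. Section 3 shows that Theorem 9 fails with $o(N)$ samples. A version for strongly overparametrized models would have to retain more about the loss than its finite-dimensional distributions.

Two further assumptions limit the results.

**A1. Smoothness.** Assumption 4 is stronger than the smoothness assumption of Benning and Döring, so Corollary 7 does not contain their roughest kernels. It also excludes ReLU networks. The proof of Theorem 8 uses (R1) only for $k\le1$, and that of Theorem 9 only for $k\le2$.

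**A2. Finite time horizon.** Theorem 8 cannot hold for all times. Take $\ell(x)=V(x_1)+\varepsilon x_1$, where $\varepsilon$ is standard normal and $V$ has a nondegenerate maximum at zero between two wells of different depths. Gradient descent from zero with a small step reaches either well with probability about one half after $O(\log N)$ steps. Whether progress is predictable for all times on stationary isotropic costs is not settled here.

The most useful extension would be this one.

**E1. A formula without symmetry.** Theorem 9 says that the finite-dimensional distributions of the loss determine the curve, but we compute the curve only for exchangeable losses and gradient span algorithms. The identities in Step 3 of Section 4.7 hold for every regular loss. To close them for a given architecture, one has to identify the statistics of a tuple of parameters on which the law of the loss depends.

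## Appendix A: The losses of Example 5 are regular

Condition (R1) follows from the chain rule and Hölder's inequality, since $\rho$ grows at most quadratically and $\nabla\rho$ at most linearly.

For (R2), let $g^{(i)}$ be the copies of $g$. For $x\in B_R$ and $|v|\le1$, the chain rule gives
$$
|D_vD_vf_N(x)|\le\frac CM\sum_i\Big(1+|g^{(i)}(x)|^2+|D_vg^{(i)}(x)|^2+|D_vD_vg^{(i)}(x)|^2\Big).
$$
Let $Z_i(\tau)$, with $\tau=(x,v)$, be one component of one of the three vectors on the right. By assumption, $Z_i(\tau)$ has bounded mean and bounded sub-Gaussian norm. The increment $Z_i(\tau)-Z_i(\tau')$ has sub-Gaussian norm at most $C|\tau-\tau'|$.

For the centered variables $\bar Z_i$ we have
$$
\sup_\tau\Big(\sum_i\bar Z_i(\tau)^2\Big)^{1/2}=\sup_{\tau,\ |c|\le1}\ \sum_ic_i\bar Z_i(\tau).
$$
By independence, the process on the right has sub-Gaussian increments for the Euclidean metric on a bounded subset of $\mathbb R^{2N+M}$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds its supremum by $C(\sqrt{N+M}+s)$ with probability at least $1-2e^{-s^2}$. Hence all moments of $\sup_\tau M^{-1}\sum_iZ_i(\tau)^2$ are bounded in $N$, which proves (R2). ∎
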